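# PERMANENT GRADIENT STARVATION IS UNDECIDABLE FOR GRADIENT DESCENT ON ONE RELU NEURON

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak feature may go unlearned because a competing cue suppresses it, or because training would have missed it anyway. Matched runs with an informative cue, an uninformative cue, and no cue can separate these explanations within a fixed budget. We show that no algorithm separates them once the budget is removed. The model is one ReLU neuron with the cue added at its output, trained on the logistic loss by full-batch gradient descent in exact arithmetic. For every rational cue reliability strictly between 1/2 and 1, we turn any program into a finite dataset on which the informative-cue run never learns the weak feature, while both reference runs learn it exactly when the program halts. For reliabilities up to 0.85, a second construction makes the deficit transient if the program halts and permanent otherwise. Both constructions work for a short open interval of learning rates and for more than one fifth of all sufficiently small initializations, and the training loss never increases. We also find the exact learning-rate threshold for undecidability in a cue-free neuron with squared loss and nonnegative labels. Let $L$ be the largest curvature of that loss. At rates up to $1/L$, the activation pattern changes finitely often, and the limit is exactly computable from rational input. For every $c>1$, it is undecidable whether a rate of at most $c/L$ drives the loss to zero, even when a neuron fits the data exactly.

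## 1 Introduction

Suppose that a classifier has learned to use the background of an image and shows no response to the object. We retrain it without the background, and it still shows no response. Should we stop, or train longer? If the second run eventually learns the object and the first never does, the background caused the failure. If neither ever learns it, removing the background was no remedy.

Anonymous (2027) turn this comparison into a test for gradient starvation. Their test uses three matched runs and returns a verdict relative to a training budget. They also ask what remains as the budget grows. In a two-layer linear model, they prove that a perfect cue leaves a permanent deficit and conjecture that an imperfect cue leaves only a transient one. They certify finite-time deficits in small smooth networks and test several ways to forecast later ones. The natural goal is a method that reads the data and the training procedure and determines whether starvation is permanent.

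We prove that no such method exists for gradient descent in exact arithmetic, already for one ReLU neuron. The obstruction appears in runs that look well behaved. Their loss decreases monotonically, and their weights approach a resting point at a geometric rate. During this approach, the ratios between the weights execute a program. The weak feature starts to receive a useful gradient only if that program halts.

We establish three results. First, starvation cannot be distinguished algorithmically from a failure shared by all runs, at any rational reliability in $(1/2,1)$. Second, permanent starvation cannot be distinguished from transient starvation, at any rational reliability in $(1/2,0.85]$. These two results use specially constructed datasets, the logistic loss, and a cue added at the output. Third, for a cue-free neuron with squared loss and nonnegative labels, the textbook step size $1/L$ is exactly where the long-time outcome stops being decidable.

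## 2 Related Work

**Starvation and long-time learning.** Pezeshki et al. (2021) analyze starvation in a linearized, regularized model. Soudry et al. (2018) identify the limiting direction of separable logistic regression with the solution of a quadratic program. Qiu et al. (2024) and LaBonte & Muthukumar (2026) study how a learned spurious feature slows a nonlinear core feature. We use the same damping of the loss gradient to make the cue matter. Zhou et al. (2026) give conditional hardness results for recovering invariant features. Our comparison and its criterion are those of Anonymous (2027).

**Computation by training.** The closest earlier result we know is that of Chatziafratis et al. (2019), who show that online gradient descent can simulate polynomial-space computations. Abbe & Sandon (2020) emulate polynomial-time learners by stochastic training of designed networks. Fearnley et al. (2021) classify the problem of finding an approximate stationary point. Resource-bounded simulations are also known for symmetric Hopfield networks (Šíma & Orponen, 2003) and for polynomial vector fields and their Euler steps (Bournez, 2026). Our simulation has unbounded memory and uses a single fixed training loss.

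**Undecidable dynamical systems.** General piecewise-affine maps and recurrent networks can simulate Turing machines (Moore, 1990; Koiran et al., 1994; Siegelmann & Sontag, 1995). From this literature we borrow the storage of a counter in the magnitude of a real number. We also borrow the idea of computing inside a shrinking cone (Blondel et al., 2001). The added difficulty is that our map must be a loss-decreasing gradient step for one neuron, and must tolerate changes in the initialization and learning rate.

**Learning one neuron.** Yehudai & Shamir (2020) give distributional conditions under which gradient methods learn a single neuron, and examples where they fail. Vardi & Shamir (2021) show that its implicit bias under squared loss cannot be described by a nontrivial function of the weights. To our knowledge, neither the undecidability of successful training nor a step-size threshold for decidability was known. Our positive result uses two familiar tools: error bounds for descent methods (Luo & Tseng, 1993) and the monotonicity of power iteration on convex functions (Kofidis & Regalia, 2002).

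## 3 Comparing runs without a budget

### 3.1 One neuron and three runs

A *core dataset* consists of $n$ examples $(x_i,y_i)$ with $y_i\in\{-1,1\}$. Write $[m]_+=\max\{m,0\}$. The model is

$$f(x,z)=[w\cdot x]_++vz,$$

where $z$ is the cue. We train $(w,v)$ by full-batch gradient descent on the mean logistic loss, with constant learning rate $\eta$ and $v_0=0$.

In run B, every core example is repeated equally often, with $z=\rho y$ on a fraction $r$ of its copies and $z=-\rho y$ on the rest. Thus the cue is independent of the core input given the label. Run N uses the fraction $1/2$, and run W uses $z=0$. All runs share $w_0$. By symmetry, $v$ stays zero in N, so N and W have the same trajectory.

One input coordinate is the weak feature. The response $M_k$ is its weight after $k$ updates. This is twice the odd probe contrast used by Anonymous (2027).

### 3.2 Permanent starvation

Fix a target $\beta>\max\{0,M_0\}$ and thresholds $\epsilon,\alpha\in(0,1)$. The criterion of Anonymous (2027) holds at budget $H$ if each reference $Y\in\{\mathrm W,\mathrm N\}$ satisfies three conditions:

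1. $M^Y$ reaches $\beta$ by step $H$.
2. At the first such step, $M^{\mathrm B}\le(1-\epsilon)M^Y$.
3. Over $[0,H]$, the signed area under $M^Y-M^{\mathrm B}$ is at least $\alpha$ times the area under $[M^Y]_+$, using the trapezoidal rule.

**Definition 1 (Permanent starvation).** Starvation is *permanent* if this criterion holds at every sufficiently large budget.

In our constructions, each run either *learns*, with $M_k\sim\omega^{-1}\log k$ for a constant $\omega>0$ common to all runs, or *fails*, with $M_k<0$ for every $k\ge1$ and $M_k\to0$. The verdict therefore does not depend on $\beta$, $\epsilon$, or $\alpha$.

## 4 What can be known about longer training

This section describes the results and their mechanism. Appendix A contains the formal statements and complete proofs.

### 4.1 Two distinctions that no algorithm can make

Theorem 1 converts a program into either of two datasets. Table 1 lists the outcomes. They hold for all learning rates sufficiently close to one, and for all sufficiently small initializations in an open cone that covers more than one fifth of all directions.

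Table 1: Outcomes on the constructed datasets. Run N always agrees with W.

| Dataset | Rational reliability | The program halts | The program does not halt |
|---|---|---|---|
| (a) | $1/2<r<1$ | W learns and B fails: permanent starvation | All runs fail: inconclusive at every budget |
| (b) | $1/2<r\le0.85$ | All runs learn: $M^{\mathrm B}/M^{\mathrm W}\to1$ | W learns and B fails: permanent starvation |

Dataset (a) shows that no computable budget is always long enough for the reference run. Dataset (b) shows that the recovery time of a transient deficit has no computable bound. Together they show that any sound system of finite, checkable certificates must miss some cases of permanent starvation and some cases of its absence (Corollary 1).

### 4.2 How a converging run computes

Near zero, an input that appears with both labels contributes a term proportional to $[w\cdot x]_+^2$ to the loss. We combine such terms into a convex bowl whose curvature is almost $1/\eta$ in every direction that stores the program's data. One update then almost erases these weights. Tiny differences in curvature become large relative differences in what survives.

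A second difference of squared ReLUs lets the sign of one linear form control the curvature along a chosen coordinate. Gradient descent can therefore test the ratios of its weights and multiply selected ratios by a fixed factor or its inverse. These operations implement counters. A small change in the learning rate changes the factor, but increments and decrements still cancel.

The one example that rewards the weak feature is inactive until the program halts. The cue enters through the curvature of the logistic loss: a learned cue multiplies it by $4r(1-r)$. We can thus tune the dataset so that the program executes in the references or in B.

### 4.3 The step size at which decidability ends

The construction also applies to a cue-free neuron with squared loss and nonnegative labels. Let $L$ be the largest Hessian eigenvalue over all activation regions. For every $c>1$, convergence to zero loss is undecidable among realizable instances with $\eta L\le c$ (Theorem 2(b)).

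For $\eta L\le1$, the behavior changes on every such dataset and from every initialization. Near the limit, the contraction factor of the error can only increase. This forces the error to settle on a direction, and an induction on dimension shows that the activation pattern eventually stops changing. For rational input, an algorithm can recognize the last change, compute the exact limit, and decide whether a target is ever reached (Theorem 2(a)).

## 5 Discussion and conclusion

A budget-dependent verdict may look like a temporary substitute for a long-time theory. Our results show that, for gradient descent on ReLU models, no general procedure can remove that dependence. Any effective theory of permanent starvation must restrict the data, the model, or the optimizer. Theorem 2 identifies one restriction that suffices for the reference run under squared loss, and shows that it cannot be relaxed by any constant factor.

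The negative results are worst-case statements. They tolerate small changes in the initialization and learning rate, but they use exactly specified data and exact arithmetic. They say nothing about how often long delays occur on natural data, and they do not cover gradient flow or smooth activations. In particular, they do not contradict the transience conjecture of Anonymous (2027), which concerns a specific linear model. The positive result covers squared loss without a cue, and we give no bound on its running time.

## Reproducibility statement

The paper contains no experiments. Appendix A specifies the datasets and proves all results. Apart from standard analysis and exact computation with real algebraic numbers, it uses Lagrange's four-square theorem and Minsky's theorem on two-counter programs.

## AI use statement

This paper was written by an AI system. Its proofs have not been machine-checked.

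## A Mathematical statements and proofs

Norms are Euclidean. Put $u=\rho v$, $\sigma(m)=(1+e^{-m})^{-1}$, $\ell(m)=\log(1+e^{-m})$, and $\kappa(u)=4\sigma'(u)$. A run with reliability $q\in[1/2,1)$ has loss

$$\mathcal L=\frac1n\sum_i\ell_q\big(y_i[w\cdot x_i]_+,u\big),\qquad \ell_q(m,u)=q\,\ell(m+u)+(1-q)\,\ell(m-u).$$

We take $q=r$ for B and $q=1/2$ for both references. The function $\ell_q(0,\cdot)$ has its minimum $E_q$ at $u_q=\log\frac q{1-q}$. Note that $\kappa(0)=1$ and $\kappa(u_r)=4r(1-r)$.

Unless stated otherwise, constants in $O(\cdot)$ may depend on parameters already chosen, but not on the step number or the initialization. Every smallness requirement below is an explicit inequality with computable constants. An algorithm can therefore choose rational parameters without knowing whether the program halts.

### A.1 Squared ReLU terms as training examples

**Lemma 1 (Realizing a potential).** *Let $V(w)=\frac12\sum_{j=1}^Nc_j[a_j\cdot w]_+^2$, with rational $a_j$ and rational $c_j\ge0$, and let $x_*$ be rational. One can compute a core dataset of $n=8N+1$ examples, including the "weak example" $(x_*,+1)$, with the following properties. Let $\mathcal L^-$ and $\mathcal L^+$ be the losses obtained by replacing $[w\cdot x_*]_+$ by $0$ and by $w\cdot x_*$, respectively.*

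*(i) $\mathcal L=\min\{\mathcal L^-,\mathcal L^+\}$ and $\mathcal L^-\ge E_q$.*

*(ii) Both $\mathcal L^\pm$ are convex and continuously differentiable in $(w,v)$. Their gradients have Lipschitz constant at most*

$$\max\{\operatorname{Lip}\nabla V,\rho^2/4\}+(|x_*|^2+\rho|x_*|)/4.$$

*(iii) With $m=\max_j[a_j\cdot w]_+$, uniformly in $u$,*

$$\nabla_w\mathcal L^-=\sum_jc_j\big(\kappa(u)+O(m^2)\big)[a_j\cdot w]_+a_j,\qquad-\partial_u\mathcal L^-=q-\sigma(u)+O(m).$$

*Proof.* By the four-square theorem, write $2nc_j=\sum_{l=1}^4t_{jl}^2$ with rational $t_{jl}\ge0$. Include each input $t_{jl}a_j$ once with each label. A pair with input $x$ contributes $\Phi([w\cdot x]_+,u)/n$, where $\Phi(m,u)=\ell_q(m,u)+\ell_q(-m,u)$.

The function $\Phi$ is strictly convex and even in $m$. It is therefore nondecreasing for $m\ge0$, and its unique minimum is $2E_q$ at $(0,u_q)$. Since $\ell_q$ decreases in its first argument, (i) follows. Direct differentiation gives

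$$\partial_m\Phi=\sigma(m+u)+\sigma(m-u)-1=\tfrac12\kappa(u)m+O(|m|^3).$$

Together with $-\partial_u\ell_q(0,u)=q-\sigma(u)$, this proves (iii).

Each pair's loss is convex by composition. It is continuously differentiable because $\partial_m\Phi(0,u)=0$, so the convention for the ReLU derivative at zero has no effect on it. Away from the activation boundaries, its second derivative in direction $(w',v')$ is bounded using $\ell''\le1/4$ and the squares $(\mathbf 1[w\cdot x>0]\,x\cdot w'+zv')^2$. The cue averages to zero within each pair, so the cross terms cancel. The $w'$ terms sum to the second derivative of $V$. The $v'$ terms, including that of the weak example, sum to $\rho^2v'^2/4$. The weak example adds at most $(|x_*|^2+\rho|x_*|)(|w'|^2+v'^2)/4$ beyond this. □

### A.2 A counter program inside a contraction

A *counter program* has finitely many states, one halting state, and two nonnegative integer counters with given initial values. Every other state carries one instruction of the following kinds:

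- Jump to a state.
- Increment a counter and jump.
- Test a counter. Jump to one state if it is zero, and otherwise decrement it and jump to another.

Halting is undecidable, even for one fixed instruction table with varying initial counters (Minsky, 1967).

Add a new initial state with a jump to the old one. Insert further jumps so that no transition is a loop and no two transitions join the same unordered pair of states.

**Moves.** Let $I$ index the states and counters. A configuration is a vector $c\in\mathbb N^I$. Between instructions, it has entry 1 at the current state and 0 at the other states. We split a transition $i\to i'$ into two *moves*. The raising move adds 1 to $c_{i'}$ and to the counter being incremented, if any. The lowering move subtracts 1 from $c_i$ and from the counter being decremented, if any.

Each move $j$ has a *guard*, which requires the entries in a set $Z_j$ to be zero and those in a set $P_j$ to be positive. A raising guard says that the set of nonzero state entries is $\{i\}$, and includes the outcome of the counter test if there is one. A lowering guard says that this set is $\{i,i'\}$. The halting guard says that it consists of the halting state alone. Exactly one guard holds at each configuration reached by the program.

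Introduce a reference index $0$. For a raising move, let $D_j$ be the set of raised entries. For a lowering move, let $D_j$ be the complement in $\{0\}\cup I$ of the lowered entries. If $p_i/p_0=\Lambda^{c_i}$ for all $i$, then multiplying the coordinates in $D_j$ by $\Lambda$ performs move $j$.

**Linear tests.** Let $\lambda=1/(8(|I|+1))$ and fix a rational $\zeta\in(0,1/2]$. The simulating weights are $\xi=(p,s,M)$. Here $p\in\mathbb R^{\{0\}\cup I}$, the scalar $s$ is a start signal, and $M$ is the weak-feature weight. For every guard, including the halting guard, put

$$S_j(\xi)=\frac{p_0}2+\sum_{i\in Z_j}(p_i-p_0)-\sum_{i\in P_j}p_i.$$

For the first move only, add the *start term* $-2s/(\lambda\zeta)-p_0$.

Say that $p$ *encodes* $c$ if $p$ is positive and $|p_i/p_0-\mathbf 1[c_i=0]|\le2\lambda$ for every $i\in I$. In that case, apart from the start term,

$$\Big|S_j/p_0-\big(\tfrac12-\text{number of violated conditions}\big)\Big|\le2\lambda|I|=\tfrac14-2\lambda.\tag{1}$$

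Define the *trigger* $T(\xi)=M+\zeta S_{\rm halt}(\xi)$. Define the *start vector* $a$ by

$$p_0=1,\qquad p_i=\lambda^{c_i^{\rm init}},\qquad s=\zeta,\qquad M=-\zeta.$$

**The potential.** The gate

$$G(S,x)=16\big([S+x/8]_+^2+[S-x/8]_+^2-2[S]_+^2\big)$$

equals $x^2/2$ when $S>|x|/8$, and equals zero when $S<-|x|/8$. For small rational $\gamma>0$, set

$$V_0(\xi)=\frac{1-\gamma}2|p|^2+\frac{1+\gamma\lambda/2}2s^2+\frac{1-\gamma\lambda/2}2[-M]_+^2+\gamma(1-\lambda)\sum_{\text{moves }j}\ \sum_{i\in D_j}G(S_j,p_i).$$

This potential has the form required by Lemma 1. To see this, substitute $-[S]_+^2=[-S]_+^2-S^2$, and collect the $-S^2$ terms with the first two terms of $V_0$. For small $\gamma$, the result is a positive definite rational quadratic form in $(p,s)$. Diagonalize it over the rationals and use $m^2=[m]_+^2+[-m]_+^2$.

In particular, $V_0$ is convex. Also $\operatorname{Lip}\nabla V_0\le1+O(\gamma)$, and $\nabla V_0(\xi)=\xi+O(\gamma|\xi|)$ when $M\le0$.

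**Lemma 2 (Simulation).** *Fix a compact interval $\mathcal E\subset(0,1)$. Choose $\gamma$ sufficiently small, and then $\theta>0$ sufficiently small. There is $\chi<1$, and for each $C$ there is $t_0>0$, such that the following holds for every $K\ge1$. Suppose that $0<t\le t_0$, $|\xi_1-ta|\le\theta t$, and*

$$\big|\xi_{k+1}-\xi_k+e_k\nabla V_0(\xi_k)\big|\le C|\xi_k|^3\qquad(1\le k<K).\tag{2}$$

*Suppose also that the steps are either* tuned, *meaning that $|\bar e-1|+\sum_{k<K}|e_k-\bar e|\le\theta$ for some $\bar e$, or* detuned, *meaning that every $e_k$ lies in $\mathcal E$. Then for $1\le k\le K$,*

$$|\xi_k|\le2t|a|\chi^{k-1},\qquad a\cdot\xi_k>0,\qquad M_k<0.$$

*Moreover, $T(\xi_k)>0$ if the steps are tuned and the program halts within $k-2$ moves, and $T(\xi_k)<0$ otherwise.*

*Proof.* We show by induction that $p_k$ encodes a configuration and that $|S_j(\xi_k)|\ge p_{k,0}/4$ for every $j$. The configuration is the initial one in the detuned case. In the tuned case, it is the one reached after $\max\{k-2,0\}$ moves, stopping at a halt. At most one move will have a positive test.

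*One update.* Under these conditions, every gate is strictly inside one of its two regions. The update $\xi\mapsto\xi-e_k\nabla V_0(\xi)$ therefore multiplies each coordinate by

$$1-e_k+e_k\gamma d=e_k\gamma(\nu_k+d),\qquad\nu_k=\frac{1-e_k}{e_k\gamma}.\tag{3}$$

Here $d=-\lambda/2$ for $s$, and $d=\lambda/2$ for $M$. For $p_i$, we have $d=\lambda$ if a move $j$ has a positive test and $i\in D_j$. Otherwise $d=1$.

*The cubic errors.* Let $\mu_k^+$ and $\mu_k^-$ be the largest and smallest absolute values of the multipliers. In the tuned case, taking $\theta$ small gives $|\nu_k|\le\lambda/8$ and $\gamma\lambda/4\le\mu_k^-\le\mu_k^+\le2\gamma$. In the detuned case, all multipliers are positive and equal $1-e_k+O(\gamma)$. For small $\gamma$, both cases give a positive lower bound on $\mu_k^-$ and a constant $\chi<1$ with

$$\mu_k^+\le\chi,\qquad(\mu_k^+)^3\le\chi\mu_k^-.$$

Regard the error in (2) as an extra factor $1+\varrho_{k,i}$ on coordinate $i$. As long as $\sum_{l<k}|\varrho_{l,i}|\le\theta$ for every $i$, we have

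$$|\xi_k|\le2t|a|\prod_{l<k}\mu_l^+,\qquad|\xi_{k,i}|\ge\tfrac12t|a_i|\prod_{l<k}\mu_l^-.$$

No coordinate of $a$ is zero, so $|\varrho_{k,i}|=O(Ct^2\chi^k)$. For small $t_0$, these errors sum to at most $\theta$, and the bound continues. Thus every coordinate equals $ta_i$ times the product of its multipliers (3), times a factor $1+O(\theta)$ that is uniform in $k$.

*Detuned steps.* The coordinate $s$ stays positive, so the start term is below $-p_0$. By (1), every test is at most $-p_0/4$. All coordinates of $p$ then have the same multiplier, and $p$ continues to encode the initial configuration.

*Tuned steps.* Put $\bar\nu=(1-\bar e)/(\bar e\gamma)$ and $\Lambda=(\bar\nu+\lambda)/(\bar\nu+1)$. Relative to the other coordinates of $p$, a move at step $k$ multiplies those in $D_j$ by $\Lambda_k=(\nu_k+\lambda)/(\nu_k+1)$. With $\gamma$ fixed,

$$|\log(\Lambda/\lambda)|+\sum_k|\log(\Lambda_k/\Lambda)|=O(\theta).$$

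After any number of correct moves, it follows that $p_i/p_0=\Lambda^{c_i}(1+O(\theta))$, uniformly in that number. For small $\theta$, the vector $p$ therefore encodes $c$.

It remains to check the start term. Write it as $(Y-1)p_0$, where $Y=-2s/(\lambda\zeta p_0)$. At step 1, $Y<0$, so no move occurs. By (3), $|Y-1|\le2\lambda$ at step 2. Afterwards $|Y|\le1+2\lambda$, because the multiplier of $s$ is at most $5/7$ of that of $p_0$ in absolute value. From step 2 onward, (1) shows that each test is at least $p_0/4$ if its guard holds and at most $-p_0/4$ otherwise. This completes the induction.

*Conclusions.* In both cases $M$ has positive multipliers, so $M_k<0$. Also $|s|\le2\zeta p_0$, which gives $a\cdot\xi_k\ge p_0-\zeta|s|>0$. At a non-halting configuration, both terms of $T$ are negative. In the tuned case, (3) gives $|M|\le\zeta\lambda p_0$ from step 2 onward. At the halting configuration, this yields $T\ge\zeta p_0(1/4-\lambda)>0$. □

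### A.3 Undecidability of permanent starvation

**Theorem 1 (Matched runs encode halting).** *Let $r\in(1/2,1)$ be rational and let $\mathcal P$ be a counter program. For each case below, one can compute a rational core dataset, rational numbers $\rho,\omega,\delta>0$, and an open cone $\mathcal C$ that covers more than one fifth of the unit sphere. Suppose that $|\eta-1|<\delta$, $w_0\in\mathcal C$, $|w_0|<\delta$, and $v_0=0$. Then the training loss is nonincreasing in all three runs, and each run either learns or fails in the sense of Section 3.2. Furthermore:*

*(a) B fails. The runs W and N learn if and only if $\mathcal P$ halts.*

*(b) Assume $r\le0.85$. The runs W and N learn. B learns if and only if $\mathcal P$ halts.*

*Proof.* **Step 1: The dataset.** Put $\kappa_*=1$ in (a) and $\kappa_*=4r(1-r)\ge0.51$ in (b). Add $J$ *loading coordinates* $h_1,\dots,h_J$, so that $w=(\xi,h)$. Take $J$ to be a fourth power and let $b=J^{-3/4}$. Apply Lemma 1 to

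$$V(w)=\frac{V_0(\xi)}{\kappa_*}+\frac{1+\gamma}2\sum_{j=1}^J[h_j-b\,a\cdot\xi]_+^2,\qquad w\cdot x_*=\omega T(\xi).\tag{4}$$

The cone is

$$\mathcal C=\Big\{w:\ a\cdot\xi<0,\quad T(\xi)<0,\quad b\sum_j[h_j]_+>\frac6\theta|\xi|\Big\}.$$

We choose the parameters in the order $\zeta,\gamma,\theta,J,\omega,\rho,\delta$. The interval $\mathcal E$ depends only on $r$ and is specified in Step 3.

The normals of the first two inequalities have norms at least one and inner product $O(\zeta)$. For small $\zeta$, a standard Gaussian vector satisfies both with probability above $0.22$. The third holds with probability tending to one as $J$ grows, because $b\sum_j[h_j]_+$ has mean $J^{1/4}/\sqrt{2\pi}$ and variance at most $J^{-1/2}$. Hence $\mathcal C$ covers more than one fifth of the sphere for large $J$.

In (a), take $\rho=1$. In (b), take $\rho$ sufficiently close to $\rho_*=\sqrt{u_r/(r-1/2)}$. The mean value theorem, applied to $q\mapsto u_q$, gives

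$$1<\rho_*^2/4<1/\kappa_*.\tag{5}$$

Since $\operatorname{Lip}\nabla V\le1/\kappa_*+O(\gamma+b\sqrt J)$, the gradients of $\mathcal L^\pm$ have Lipschitz constant at most $1/\kappa_*+O(\gamma+J^{-1/4}+\omega)$. We make its product with $\eta$ less than $1.99$. Whenever $T(\xi_k)\ne0$, the update is a gradient step on the smaller of $\mathcal L^\pm$. The descent lemma and Lemma 1(i) then give

$$\mathcal L_{k+1}\le\mathcal L_k-|\nabla\mathcal L_k|^2/400.\tag{6}$$

The remaining steps show that $T(\xi_k)$ never vanishes.

**Step 2: The first update loads the program.** At step 0, the weak example is inactive and $u=0$ in every run. Put

$$t=\eta(1+\gamma)\,b\sum_j[h_{0,j}-b\,a\cdot\xi_0]_+.$$

For small $\delta$, we have $\eta(1+\gamma)\ge1+\gamma/2$. Thus $6|\xi_0|/\theta<t=O(\delta)$, and every positive preactivation is $O(t)$. Lemma 1(iii) gives

$$|\xi_1-ta|\le3|\xi_0|+O(t^3)\le\theta t.$$

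By the same lemma, $h_j$ decreases by at least $[h_{0,j}-b\,a\cdot\xi_0]_+$. Hence $h_{1,j}\le b\,a\cdot\xi_0<0$ for every $j$. The loading terms are therefore inactive, and $h$ is constant, for as long as $a\cdot\xi_k>0$.

**Step 3: The runs while the weak example is inactive.** For $k\ge1$, as long as $a\cdot\xi$ has stayed positive and $T$ negative, Lemma 1(iii) gives (2) with

$$e_k=\frac{\eta\kappa(u_k)}{\kappa_*},\qquad u_{k+1}=U(u_k)+O(|\xi_k|),\qquad U(u)=u+\eta\rho^2(q-\sigma(u)).$$

Also $u_1=U(0)+O(t)$. Whenever Lemma 2 applies through step $K$, it gives $\sum_{k\le K}|\xi_k|=O(t)$ and $a\cdot\xi_K>0$. The estimates below then verify its hypothesis for one more step. By induction, it applies until $T$ first becomes positive.

*The references in (a).* Here $u_k=0$ and $e_k=\eta$. The steps are tuned.

*Run B in (a).* The map $U$ is increasing and 1-Lipschitz. Its unperturbed orbit increases from $U(0)=\eta(r-1/2)$ to $u_r$. The errors sum to $O(t)$, so for small $\delta$,

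$$(r-1/2)/4\le u_k\le u_r+1\qquad(k\ge1).$$

On this interval, $\kappa$ is bounded away from zero and one. For $\eta$ near one, all $e_k$ thus lie in a compact interval $\mathcal E\subset(0,1)$ that depends only on $r$. The steps are detuned.

*Run B in (b).* We have $|u_1-u_r|=O(\delta+|\rho-\rho_*|)$. By (5), $U$ is a contraction on a fixed neighborhood of its fixed point $u_r$. Therefore

$$\sum_{k\le K}|u_k-u_r|=O(\delta+|\rho-\rho_*|).$$

Since $\kappa(u_r)=\kappa_*$, the steps are tuned with $\bar e=\eta$.

*The references in (b).* At step 1, $a\cdot\xi_1>0$ and $T(\xi_1)<0$. Since $u=0$,

$$\xi_2=t\big[(1-\eta/\kappa_*)a+O(\gamma+\theta)\big]+O(t^3).$$

Both $1-1/\kappa_*$ and $T(a)$ are negative and fixed before $\gamma$. Hence $T(\xi_2)>0$ for small $\gamma$, $\theta$, and $\delta$.

Thus $T$ becomes positive in exactly the runs that the theorem says will learn. In every other run, Lemma 2 applies for all $K$ and shows that the run fails.

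**Step 4: An active weak example stays active.** Let $K$ be the first step with $T(\xi_K)>0$. By Step 3, our choices of $\rho$ and $\delta$ place $(w_K,u_K)$ as close as we wish to $(0,u_q)$, uniformly in $K$. At $(0,u_q)$,

$$\mathcal L^+=E_q,\qquad\nabla_w\mathcal L^+=-2q(1-q)x_*/n\ne0.$$

Both $x_*$ and $n$ were fixed before $\rho$ and $\delta$. Continuity and (6) therefore give $\mathcal L_{K+1}<E_q$. Every point with $T\le0$ has loss $\mathcal L^-\ge E_q$. By induction using (6), $T$ remains positive forever. From step $K$ onward, the run is gradient descent on the convex function $\mathcal L^+$.

**Step 5: The response grows logarithmically.** In this step, constants may depend on the trajectory. Write $X_k=(w_k,v_k)$. For any point $X$, convexity gives

$$|X_{k+1}-X|^2\le|X_k-X|^2-2\eta\big(\mathcal L^+(X_k)-\mathcal L^+(X)\big)+\eta^2|\nabla\mathcal L^+(X_k)|^2.$$

By (6), the losses decrease and the squared gradients are summable. Summing yields

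$$\mathcal L^+(X_k)-\mathcal L^+(X)\le\frac{|X_K-X|^2+O(1)}{2\eta(k-K)}.\tag{7}$$

Choose $X$ with $p=0$, $s=0$, $M=\omega^{-1}\log k$, $h_j=-b\zeta M$, and $u=u_q$. Every paired example has zero neuron output there, and the weak example has loss $O(1/k)$. Hence

$$\mathcal L^+(X_k)\le(1-1/n)E_q+O(k^{-1}\log^2k).$$

The pairs always contribute at least $(1-1/n)E_q$, so each pair approaches its minimum. This forces $u_k\to u_q$. It also forces $(p_k,s_k)\to0$, because the terms of $V_0$ include both signs of a spanning set of linear forms in $(p,s)$. Next, $\ell_q(m,u)\ge(1-q)\ell(m)$, so the bound on the weak example's loss gives

$$\omega M_k\ge\log k-O(\log\log k).$$

Once $M_k>0$, the term $[-M]_+^2$ is inactive. The loading terms have a positive coefficient on $M$, so they can only decrease it. The weak example increases it by $O(e^{-\omega M_k})$. Thus $e^{\omega M_k}$ grows by $O(1)$ per step, and $\omega M_k\le\log k+O(1)$. The run learns. □

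**Corollary 1 (No complete certificates and no computable budget).** *Fix $r=3/4$, $\eta=1$, $\beta=1$, and thresholds $\epsilon,\alpha\in(0,1)$. An instance consists of a rational core dataset, cue amplitude, and initialization with $M_0<1$ and $v_0=0$.*

*(i) Neither the set of instances with permanent starvation nor its complement is recursively enumerable.*

*(ii) No computable function of the instance bounds W's first target crossing whenever that crossing exists. The same holds for B on instances with $M^{\mathrm B}_k/M^{\mathrm W}_k\to1$.*

*Proof.* Take $\delta\le1$. A rational initialization satisfying Theorem 1 can be found by search, since $\mathcal C$ is given by strict rational inequalities.

If W learns and B fails, the at-target condition holds and the normalized area tends to one. Starvation is then permanent. If both learn, the normalized area tends to zero. If both fail, the target is never reached. Thus case (a) reduces halting to permanent starvation, and case (b) reduces non-halting to it. This proves (i).

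In a tuned run, the response is negative from step 1 until the program has halted. A computable bound on the crossing time would bound the number of moves of every halting program, and would decide halting. This proves (ii). □

**Bounded size.** Large $J$ is needed only for the measure of $\mathcal C$. With $J=1$ and $b$ sufficiently small, the proof works on a nonempty open cone. Using one universal instruction table, Corollary 1 therefore holds with the input dimension and the number of examples bounded by an absolute constant.

### A.4 The threshold for squared loss

Now remove the cue and let

$$F(w)=\frac1{2n}\sum_{i=1}^n\big([x_i\cdot w]_+-y_i\big)^2,\qquad y_i\ge0.$$

Gradient descent uses ReLU derivative zero at the origin. With the active set $A_k=\{i:x_i\cdot w_k>0\}$, the update is

$$w_{k+1}=w_k-\eta d_k,\qquad d_k=\frac1n\sum_{i\in A_k}(x_i\cdot w_k-y_i)x_i.$$

Let $R(w)=\frac1{2n}\sum_i[x_i\cdot w]_+^2$ and $L=\operatorname{Lip}\nabla R$. Equivalently, $L$ is the largest eigenvalue of the Hessian of $F$ over all open activation regions.

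**Theorem 2 (A sharp step-size threshold).**

*(a) If $\eta L\le1$, then for every dataset and initialization, $w_k$ converges and $A_k$ is eventually constant. For rational data, $w_0$, and $\eta$, an algorithm computes the exact limit. It also decides whether a given weight ever reaches a given rational target.*

*(b) Let $c>1$ be rational. From a counter program, one can compute a rational dataset with labels in $\{0,1\}$ and $\min F=0$, a rational $\delta>0$, and an open cone $\mathcal C$ that covers more than one fifth of the sphere. If $|\eta-1|<\delta$, $w_0\in\mathcal C$, and $|w_0|<\delta$, then $\eta L\le c$. Moreover, $F(w_k)\to0$ if the program halts, and $F(w_k)\to1/(2n)$ otherwise.*

**Lemma 3 (Convex power iteration does not oscillate).** *Let $g$ be a quadratic form plus a finite linear combination of terms $[a_j\cdot\xi]_+^2$. Suppose that $g$ is convex and that $\xi_{k+1}=\nabla g(\xi_k)$. Then every linear form has an eventually constant sign, positive, zero, or negative, along $(\xi_k)$.*

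*Proof.* We use induction on the dimension. The claim is immediate in dimension zero or if some $\xi_k$ vanishes. Assume that none does.

Since $g$ is convex and homogeneous of degree two, $g\ge0$ and $x\cdot\nabla g(x)=2g(x)$. The tangent inequality at $x$, evaluated at $ty$, gives $t\,\nabla g(x)\cdot y\le g(x)+t^2g(y)$ for all $t>0$. Hence

$$\nabla g(x)\cdot y\le2\sqrt{g(x)g(y)}.\tag{8}$$

Put $m_{2k}=|\xi_k|^2$ and $m_{2k+1}=\xi_k\cdot\xi_{k+1}=2g(\xi_k)$. Cauchy–Schwarz gives $m_{2k+1}^2\le m_{2k}m_{2k+2}$. Inequality (8), with $x=\xi_k$ and $y=\xi_{k+1}$, gives $m_{2k+2}^2\le m_{2k+1}m_{2k+3}$. So all $m_j$ are positive, and the ratios $m_{j+1}/m_j$ are nondecreasing. They are bounded by $\operatorname{Lip}\nabla g$ and converge to some $\mu>0$.

Let $\psi=g-\mu|\cdot|^2/2$ and $z_k=\xi_k/\mu^k$. Then $\psi(z_k)\le0$ and $z_{k+1}=z_k+\nabla\psi(z_k)/\mu$. Convexity of $g$ yields

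$$\psi(z_{k+1})\ge\psi(z_k)+|\nabla\psi(z_k)|^2/(2\mu).\tag{9}$$

At each point, $\psi(z)=\frac12z^\top Bz$ and $\nabla\psi(z)=Bz$ for one of finitely many symmetric matrices $B$. Diagonalizing them gives $|\psi|\le C|\nabla\psi|^2$. By (9), $-\psi(z_k)$ tends to zero geometrically, and so does $|z_{k+1}-z_k|$. Thus $z_k$ converges geometrically to a point $e$ with $\nabla g(e)=\mu e$. Since $|z_{k+1}|/|z_k|\to1$, this limit is nonzero.

Every linear form that does not vanish at $e$ now has an eventually constant sign. For each $j$ with $a_j\cdot e\ne0$, replace $[a_j\cdot\xi]_+^2$ by $(a_j\cdot\xi)^2$ or by zero, according to that sign. The resulting function $\tilde g$ agrees with $g$ on an open cone around $e$, which contains all late iterates.

The remaining ReLU terms have $a_j\perp e$. Therefore $e$ is an eigenvector of the symmetric matrix of the quadratic part of $\tilde g$, and

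$$\tilde g(te+y)=\tfrac12\mu t^2|e|^2+\tilde g(y)\qquad(y\perp e).$$

The projections of the late iterates onto $e^\perp$ consequently form an orbit of the gradient of $\tilde g|_{e^\perp}$. For small $y\perp e$, this restriction equals $g(e+y)$ minus a constant. It is thus convex near zero, and by homogeneity it is convex everywhere. The induction hypothesis handles every linear form that vanishes at $e$. □

*Proof of Theorem 2(a).* **Convergence.** Because the labels are nonnegative, $F-R$ is concave, and $d_k-\nabla R(w_k)$ is a supergradient of it. Hence

$$F(w_{k+1})\le F(w_k)-\eta(1-\eta L/2)|d_k|^2.\tag{10}$$

So $F(w_k)$ decreases to a limit $F_\infty$, and $d_k\to0$.

For a set $A$, define the convex quadratic

$$F_A(w)=\frac1{2n}\Big[\sum_{i\in A}(x_i\cdot w-y_i)^2+\sum_{i\notin A}y_i^2\Big].$$

Then $F(w_k)=F_{A_k}(w_k)$ and $d_k=\nabla F_{A_k}(w_k)$. One constant $C$ satisfies $F_A-\min F_A\le C|\nabla F_A|^2$ for all $A$. Every set that occurs infinitely often must therefore have $\min F_A=F_\infty$. For large $k$, it follows that $F(w_k)-F_\infty\le C|d_k|^2$. By (10), this gap and $|d_k|$ decay geometrically. Thus $w_k$ converges to a point $w_\infty$.

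**Finitely many changes.** Every set $A$ that occurs infinitely often has $\nabla F_A(w_\infty)=0$. For large $k$, the error $\xi_k=w_k-w_\infty$ therefore satisfies $\xi_{k+1}=\nabla g(\xi_k)$, where

$$g(\xi)=\frac{|\xi|^2}2-\frac\eta{2n}\Big[\sum_{x_i\cdot w_\infty>0}(x_i\cdot\xi)^2+\sum_{x_i\cdot w_\infty=0}[x_i\cdot\xi]_+^2\Big].$$

Near zero, $g$ differs from $|\xi|^2/2-\eta R(w_\infty+\xi)$ by an affine function. The latter function is convex because $\eta L\le1$. By homogeneity, $g$ is convex everywhere. Lemma 3 shows that $A_k$ is eventually constant.

**The algorithm.** Compute the rational iterates one at a time. At step $k$, consider the orbit of $w_k$ under gradient descent on the fixed quadratic $F_{A_k}$. Its Hessian $H$ is dominated by that of an adjacent open activation region, so $I-\eta H$ is symmetric with eigenvalues in $[0,1]$.

Along this orbit, any rational affine form equals $\sum_lb_l\mu_l^j$ after $j\ge1$ steps. The coefficients $b_l$ and the distinct numbers $\mu_l\in(0,1]$ are real algebraic and computable. Either the sum vanishes identically, or its leading nonzero term dominates after a computable index. We can therefore decide whether this orbit keeps the active set $A_k$ forever.

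The test succeeds at some $k$, and from then on the orbit is the true trajectory. Its limit is the orthogonal projection of $w_k$ onto $\arg\min F_{A_k}$, which is rational. Applying the same sign test to a weight minus the target, and checking the earlier iterates, decides whether the target is ever reached. □

*Proof of Theorem 2(b).* Use the potential, weak input, and cone from (4), with $\kappa_*=1$. Write $V=\frac12\sum_{j\le N}c_j[a_j\cdot w]_+^2$, put $n=4N+1$, and choose rational $t_{jl}\ge0$ with $nc_j=\sum_{l=1}^4t_{jl}^2$. Give the inputs $t_{jl}a_j$ label 0 and give $x_*$ label 1. Then

$$F(w)=V(w)+\frac1{2n}\big([\omega T(\xi)]_+-1\big)^2.$$

The point with $p=0$, $s=0$, $M=1/\omega$, and $h_j=-b\zeta/\omega$ has zero loss. Also $L\le1+O(\gamma+J^{-1/4}+\omega)$, so we can ensure that $\eta L\le\min\{c,3/2\}$.

While $T<0$, training is exactly gradient descent on $V$. Step 2 of the proof of Theorem 1 and the tuned case of Lemma 2 apply, with $e_k=\eta$ and no cubic error. If the program does not halt, the weak example stays inactive, the loading terms stay inactive after the first update, and $\xi_k\to0$. Hence $F(w_k)\to1/(2n)$.

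If the program halts, the weak example becomes active at a point of norm $O(\delta)$. There $F=1/(2n)+O(\delta)$ and $d_k=-x_*/n+O(\delta)$. For small $\delta$, inequality (10) takes the loss below $1/(2n)$ and keeps it there. The weak example therefore stays active.

The run is then gradient descent on $V+(\omega T-1)^2/(2n)$. This function is convex and has minimum zero. The argument for (7), with (10) in place of (6) and a minimizer as the comparison point, gives $F(w_k)\to0$. □
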